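\documentclass[12pt]{amsart}

\usepackage{amssymb}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[The worst case measure with consumption]{The worst case measure in a complete market with a stochastic interest rate: consumption and general utility}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We solve a robust consumption and investment problem in a complete market with the Hull--White short rate. The market distorts the drift by a process with values in a closed convex set, which may be the whole space. The investor consumes according to a deterministic clock. His utility function is strictly concave and satisfies the Inada conditions and a power growth bound. We prove that the game has exactly one saddle point. At almost every time the worst case distortion is the projection onto the uncertainty set of a point from an explicit segment, and the segment does not depend on the utility. If the set contains these segments, the investor holds only cash and one zero-coupon bond, both long, and his lifetime utility is deterministic. We also give a necessary and sufficient condition for the worst case measure to be the martingale measure. The saddle point theorem extends to complete Brownian markets whose state price density has all positive and negative moments and obeys a logarithmic Lipschitz bound under shifts of the drift.
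\end{abstract}

\maketitle

\section{Introduction}

We study a game between an investor who distrusts his model and a market which chooses the probability measure against him. \O ksendal and Sulem \cite{OS} found that, when the interest rate is not random and the choice of the measure is unrestricted, the market picks a martingale measure and the investor keeps his money in the bank. Zawisza \cite{Z} showed that this fails in the Hull--White model $dr_t=(b_t-\kappa_tr_t)\,dt+a_t\,dW_t$. For the utility $x^\gamma/\gamma$, $0<\gamma<1$, of the terminal wealth he found a saddle point in which the market uses the Girsanov kernel $-\lambda_t-D(t,T)a_t$. Here $\lambda$ is the market price of risk and $D(t,T)$ is the sensitivity of the bond maturing at $T$ to the short rate.

The explicit results known to us rely on a special utility function or on a measure which is worst for all utilities at once. Flor and Larsen \cite{FL} treat the Vasicek model with power utility and a penalty term. H\"olzermann \cite{Ho} solves the unpenalized Vasicek problem with ambiguous premia, volatilities and correlation, for power or logarithmic utility of the terminal wealth. Lin and Riedel \cite{LR} let the short rate itself be ambiguous. Schied \cite{S} covers general utilities of the terminal wealth by means of a least favourable measure. Kim and Wong \cite{KW} cover very general objectives, including consumption, when the interest rate is constant and the uncertainty set is compact; the worst model is then the one with the smallest market price of risk. There is also an abstract theory. Burgert and R\"uschendorf \cite{BR} and Wittm\"uss \cite{W} develop duality with consumption under compactness assumptions on the measures. Backhoff Veraguas and Fontbona \cite{BF} relax compactness for the terminal wealth problem.

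In this paper we allow at the same time a stochastic interest rate, intermediate consumption, a general utility function (Assumption (U) below) and any nonempty closed convex set $\Gamma$ of kernels, bounded or not. In this setting the worst case measure may depend on the utility, as we show by an example, so the method of least favourable measures does not apply. Nevertheless, in the Hull--White model there is a unique saddle point, and the worst case kernel satisfies
\[
\eta^*_t=\Pi_\Gamma(-\lambda_t-\beta_ta_t),\qquad 0\le\beta_t\le D(t,T),
\]
where $\Pi_\Gamma$ is the Euclidean projection. Preferences and wealth thus enter only through one bounded number $\beta_t$. Theorem \ref{main} gives the sharp range of $\beta_t$ and a matching description of the portfolio. It contains \cite[Proposition 3.2]{Z} as a special case, and it covers also multi-factor Gaussian rates and nonlinear mean reversion. Proposition \ref{mart} settles, for the Hull--White model, the question which motivated \cite{Z}: the worst case measure is the martingale measure exactly when the latter is an allowed model and gives the short rate the lowest drift among all allowed models. The main novelties are the location of the saddle point and its existence for unbounded $\Gamma$ in the presence of consumption. For compact $\Gamma$, existence alone is what the abstract theory leads one to expect. We do not treat incomplete markets or ambiguous volatility, and in general we have no closed formula for $\beta_t$.

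We do not use the Isaacs equation. We minimize the usual dual functional over bounded kernels and then prove that the bound is not active, by comparing the minimizer with itself along a shifted Brownian path. Several tools are borrowed. The description of multiple priors by a backward equation is due to Chen and Epstein \cite{CE}, and our optimality system is of the type derived by El Karoui, Peng and Quenez \cite{EPQ}. The comparison is a stopped version of the monotonicity argument of Hu and Peng \cite{HP}. Bounding a martingale integrand by the sensitivity of the data to shifts is familiar for backward equations; see Cheridito and Nam \cite{CN}.

\section{Model description}

Let $P$ be the Wiener measure on $\Omega=C_0([0,T];\R^n)$, let $W$ be the coordinate process and $(\mathcal F_t)$ its augmented filtration. We write $\E_t$ for the conditional expectation given $\mathcal F_t$. Integrands of $dW$ are row vectors. The bank account and $n$ risky assets follow
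\[
\begin{cases}
dB_t=r_tB_t\,dt,\quad B_0=1,\\
dS_t=\operatorname{diag}(S_t)\,[(r_t\mathbf 1+\Sigma_t\lambda_t^\top)\,dt+\Sigma_t\,dW_t].
\end{cases}
\]
The coefficients are progressively measurable, $\Sigma_t$ is invertible, and $\int_0^T(|r_t|+|\lambda_t|^2+|\Sigma_t|^2)\,dt<\infty$ a.s. The state price density is $H_t=B_t^{-1}\mathcal E(-\int\lambda\,dW)_t$.

The timing of consumption is given by a finite Borel measure $\mu$ on $(0,T]$ such that
\[
m_t:=\mu((t,T])>0\qquad\text{for all }t<T.
\]
The Dirac measure $\delta_{\{T\}}$ gives the terminal wealth problem, and $dt+\delta_{\{T\}}$ gives running consumption with a bequest. Integrals against $\mu$ without limits are taken over $(0,T]$.

Fix an initial capital $x>0$. A progressively measurable process $c\ge0$ with $\int c\,d\mu<\infty$ a.s.\ is an \emph{admissible plan} if for some progressively measurable $\varphi$ with $\int_0^T|\varphi_t|^2dt<\infty$ a.s.\ the wealth
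\[
dX_t=(r_tX_t+\varphi_t\cdot\lambda_t)\,dt+\varphi_t\,dW_t-c_t\,\mu(dt),\qquad X_0=x,
\]
stays nonnegative. When $X_t>0$, the proportions $\pi_t$ invested in the risky assets are given by $\varphi_t=X_t\pi_t\Sigma_t$. The It\^o formula yields
\begin{equation}\label{HX}
d(H_tX_t)=H_t(\varphi_t-X_t\lambda_t)\,dW_t-H_tc_t\,\mu(dt).
\end{equation}
As usual (cf.\ \cite[Chapter 3]{KS}), the supermartingale property and the martingale representation theorem show that $c$ is admissible if and only if $\E\int Hc\,d\mu\le x$. In the case of equality we must have $H_tX_t=\E_t\int_{(t,T]}Hc\,d\mu$, so the plan determines the portfolio.

Let $\Gamma\subset\R^n$ be nonempty, closed and convex. The class $\mathcal M$ consists of the progressively measurable $\Gamma$-valued processes $\eta$ for which $M^\eta=\mathcal E(\int\eta\,dW)$ is well defined, positive and a square integrable martingale. We put $dQ^\eta=M_T^\eta\,dP$ and write $\E^\eta$ for the expectation under $Q^\eta$. The choice $\Gamma=\R^n$ gives the unrestricted class of \cite{Z}. The payoff is
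\[
\mathcal J(c,\eta)=\E^\eta\int U(t,c_t)\,\mu(dt),
\]
with the value $-\infty$ if the negative part of the integrand is not integrable. We look for a \emph{saddle point}, that is, an admissible $c^*$ and $\eta^*\in\mathcal M$ such that
\[
\mathcal J(c,\eta^*)\le\mathcal J(c^*,\eta^*)\le\mathcal J(c^*,\eta)
\]
for all admissible $c$ and all $\eta\in\mathcal M$. Plans are identified if they agree $P\otimes\mu$-a.e., and kernels if they agree $P\otimes dt$-a.e. The following two assumptions are in force throughout.

\medskip
\noindent\textbf{Assumption (U).} The function $U:(0,T]\times(0,\infty)\to\R$ is Borel. Each $U(t,\cdot)$ is strictly increasing, strictly concave and of class $\mathcal C^1$, with $U'(t,0+)=\infty$. There are $C,\alpha>0$ such that for all $t$
\[
|U(t,1)|\le C,\qquad U'(t,c)\le Cc^{-\alpha}\quad\text{for }c\ge1 .
\]

We set $U(t,0)=U(t,0+)$. Examples are $\log c$ and $c^\gamma/\gamma$ with $\gamma<1$, $\gamma\ne0$. The utility at $T$ may be unrelated to the running utility.

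For $0\le t<s<T$ and $e\in\R^n$ define the shift $\theta^e_{t,s}:\Omega\to\Omega$ by
\[
(\theta^e_{t,s}\omega)(u)=\omega(u)+(u\wedge s-u\wedge t)\,e .
\]

\noindent\textbf{Assumption (H).} We have $\sup_t\E H_t^q<\infty$ for every $q\in\R$. Moreover, there are deterministic, uniformly bounded, nonempty compact convex sets $K_t\subset\R^n$, $t<T$, whose support functions $h_t(e)=\max_{k\in K_t}k\cdot e$ are Borel in $t$, and such that for all $t<s<T$, all $e$ and $\mu$-a.e.\ $u\in(s,T]$,
\begin{equation}\label{H}
H_u\circ\theta^e_{t,s}\le H_u\exp\Big(\int_t^sh_v(e)\,dv\Big)\quad\text{a.s.}
\end{equation}

Informally, $K_t$ contains the sensitivities of the future values of $\log H$ to the shock $dW_t$.

Our leading example is the \emph{Hull--White model} of \cite{Z}:
\begin{equation}\label{HW}
dr_t=(b_t-\kappa_tr_t)\,dt+a_t\,dW_t,
\end{equation}
where $b,\kappa,a,\lambda,\Sigma$ are deterministic and continuous. Put
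\[
D(t,u)=\int_t^u\exp\Big(-\int_t^l\kappa_v\,dv\Big)dl,\qquad t^+=\inf\{u>t:\mu((t,u])>0\}.
\]
Thus $t^+$ is the next consumption date. By the stochastic Fubini theorem, up to bounded deterministic terms,
\begin{equation}\label{gauss}
\log B_u=\int_0^uD(v,u)a_v\,dW_v,\qquad \log H_u=-\int_0^u(\lambda_v+D(v,u)a_v)\,dW_v .
\end{equation}
For $u>s$ the shift $\theta^e_{t,s}$ adds $-\int_t^s(\lambda_v+D(v,u)a_v)\cdot e\,dv$ to $\log H_u$. For $\mu$-a.e.\ such $u$ we have $u\ge s^+\ge v^+$ whenever $v\le s$. Hence (H) holds with the segments
\begin{equation}\label{K}
K_t=\{-\lambda_t-\beta a_t:\ D(t,t^+)\le\beta\le D(t,T)\}.
\end{equation}

We mention two more examples, both with $\lambda$ deterministic and continuous. In a multi-factor Gaussian model with continuous deterministic bond volatilities $\nu(t,u)$, formula \eqref{gauss} holds with $-\nu(v,u)$ in place of $D(v,u)a_v$. So one can take for $K_t$ the convex hull of $\{-\lambda_t+\nu(t,u):t^+\le u\le T\}$. Next, let $dr_t=b(t,r_t)\,dt+a_t\,dW_t$, with $a$ as above and $b$ continuous and $C$-Lipschitz in $r$. The moments of $H$ are finite by the Gronwall inequality. The difference $r\circ\theta^e_{t,s}-r$ solves a linear differential equation with a coefficient bounded by $C$ and the source term $a_v\cdot e$ on $(t,s]$. Solving it gives (H) with the segments $\{-\lambda_t-\beta a_t:0\le\beta\le\int_t^T\exp(C(l-t))\,dl\}$.

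\section{The solution}

For a closed convex set $A$ and $\eta\in A$ let
\[
N_A(\eta)=\{\nu:\ \nu\cdot(w-\eta)\le0\text{ for all }w\in A\}
\]
be the normal cone. Recall that $\eta=\Pi_A(k)$ if and only if $k-\eta\in N_A(\eta)$.

Let $I(t,\cdot)$ be the inverse of $U'(t,\cdot)$, and put
\[
G(t,z)=U(t,I(t,z)),\qquad \tilde U(t,z)=G(t,z)-zI(t,z),\qquad z>0 .
\]
The functions $I$ and $G$ are continuous and strictly decreasing in $z$, and $\tilde U(t,\cdot)$ is convex with derivative $-I(t,\cdot)$. By (U) we have $I\le1+(C/z)^{1/\alpha}$ and $U(t,1)-z\le\tilde U\le G\le U(t,1)+U'(t,1)I$. Therefore
\begin{equation}\label{growth}
I(t,z)+|G(t,z)|+|\tilde U(t,z)|\le C_1(z+z^{-1/\alpha}).
\end{equation}
If $|\eta|\le R$, then $\E\sup_t(M^\eta_t)^q\le C(q,R)$ for every real $q$. By (H) and the H\"older inequality, the three functions in \eqref{growth} evaluated at $z=yH_t/M_t^\eta$ have moments of all orders. The bounds are uniform in $t$ and in such $\eta$, and locally uniform in $y>0$. We call these facts \emph{the moment bounds}.

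Let $\eta\in\mathcal M$ be bounded and let $g$ be progressively measurable with $\sup_t\E|g_t|^q<\infty$ for all $q\ge1$. The \emph{pair associated with} $(\eta,g)$ consists of $Y_t=\E^\eta_t\int_{(t,T]}g\,d\mu$ and the process $Z$ given by martingale representation under $Q^\eta$:
\begin{equation}\label{BSDE}
dY_t=-g_t\,\mu(dt)-Z_t\cdot\eta_t\,dt+Z_t\,dW_t,\qquad Y_T=0 .
\end{equation}
By the Doob, Burkholder--Davis--Gundy and H\"older inequalities, $\sup_t|Y_t|$ and $\int_0^T|Z_t|^2dt$ have all moments under $P$. By the Cauchy--Schwarz inequality the same is true under $Q^{\bar\eta}$ for any $\bar\eta\in\mathcal M$. The Girsanov theorem then gives
\begin{equation}\label{change}
\E^{\bar\eta}_s\int_{(s,T]}g\,d\mu=Y_s+\E_s^{\bar\eta}\int_s^TZ_u\cdot(\bar\eta_u-\eta_u)\,du .
\end{equation}

\begin{thm}[Verification Theorem]\label{ver}
Let $y>0$ and let $\eta^*\in\mathcal M$ be bounded. Put $c^*_t=I(t,yH_t/M_t^{\eta^*})$ and let $(Y,Z)$ be associated with $\eta^*$ and $g_t=U(t,c_t^*)$. Suppose that
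\[
\E\int Hc^*\,d\mu=x,\qquad -Z_t\in N_\Gamma(\eta_t^*)\quad P\otimes dt\text{-a.e.}
\]
Then $(c^*,\eta^*)$ is a saddle point, and there is no other.
\end{thm}

\begin{proof}
Write $M=M^{\eta^*}$. The plan $c^*$ is admissible. For any admissible $c$, concavity gives
\begin{equation}\label{conc}
M_t\big(U(t,c_t)-U(t,c_t^*)\big)\le yH_t(c_t-c_t^*),
\end{equation}
strictly where $c_t\ne c_t^*$. Integrating, we get $\mathcal J(c,\eta^*)\le\mathcal J(c^*,\eta^*)$, with equality only for $c=c^*$. Formula \eqref{change} with $s=0$ gives $\mathcal J(c^*,\eta)\ge Y_0=\mathcal J(c^*,\eta^*)$ for all $\eta\in\mathcal M$.

Let $(c,\eta)$ be another saddle point. Then
\[
\mathcal J(c^*,\eta)\le\mathcal J(c,\eta)\le\mathcal J(c,\eta^*)\le\mathcal J(c^*,\eta^*)\le\mathcal J(c^*,\eta).
\]
Hence $c=c^*$, and $c^*$ maximizes $\mathcal J(\cdot,\eta)$. The sets
\[
A_j=\{(\omega,t):\ c_t^*\ge1/j,\ U'(t,c_t^*/2)\le j\}
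\]
increase to the whole space. Let $\psi$ be a bounded progressively measurable process which vanishes off $A_j$ and satisfies $\E\int H\psi\,d\mu=0$. Then $c^*+\varepsilon\psi$ is admissible for small $|\varepsilon|$. Differentiating at $\varepsilon=0$, by dominated convergence, we obtain $\E\int(M^\eta/M)H\psi\,d\mu=0$. So $M^\eta/M$ is $P\otimes\mu$-a.e.\ constant on each $A_j$, and hence on the whole space. The constant is $1$ because both martingales have mean $1$. Since $m_t>0$ for $t<T$, these continuous martingales agree at times arbitrarily close to $T$. Thus $\eta=\eta^*$.
\end{proof}

To find $y$ and $\eta^*$ we first bound the kernels. Fix
\[
R>\sup\{|\Pi_\Gamma(k)|:\ k\in K_t,\ t<T\},\qquad \Gamma_R=\{w\in\Gamma:|w|\le R\},
\]
and let $\mathcal N$ be the set of all $M^\eta$ with $\eta$ taking values in $\Gamma_R$. For $y>0$ and $\varepsilon\ge0$ define on $\mathcal N$
\[
F_{y,\varepsilon}(M)=\E\int M_t\big[\tilde U(t,z_t)-\varepsilon(1+\log z_t)\big]\,\mu(dt),\qquad z_t=\frac{yH_t}{M_t}.
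\]
The derivative of the integrand with respect to $M_t$ is
\begin{equation}\label{g}
g_t=G(t,z_t)-\varepsilon\log z_t .
\end{equation}
It is strictly increasing in $M_t$. The term with $\varepsilon$ makes this monotonicity quantitative, and so replaces any assumption on $U''$.

\begin{lem}\label{dual}
The functional $F_{y,\varepsilon}$ has a unique minimizer $M^{y,\varepsilon}$ in $\mathcal N$. Its kernel $\eta^{y,\varepsilon}$ has the following properties.
\begin{enumerate}[\upshape(a)]
\item The pair associated with $\eta^{y,\varepsilon}$ and the process \eqref{g} satisfies $-Z_t\in N_{\Gamma_R}(\eta_t^{y,\varepsilon})$ a.e.
\item For every $y$ there is a sequence $\varepsilon_j\downarrow0$ with $\eta^{y,\varepsilon_j}\to\eta^{y,0}$ a.e.
\item There is $y>0$ such that $\E\int H_tI(t,yH_t/M_t^{y,0})\,\mu(dt)=x$.
\end{enumerate}
\end{lem}

\begin{proof}
The set $\mathcal N$ is bounded in the Hilbert space of square integrable martingales. It is convex, because the kernel of a convex combination of $M^\eta$ and $M^{\bar\eta}$ is pointwise a convex combination of $\eta$ and $\bar\eta$.

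Suppose that $M^{\eta^j}\in\mathcal N$ and that $M^{\eta^j}_u$ converges in $L^2$ for some $u\le T$. On $[0,u]$ the martingales then converge uniformly in probability to some $M=1+\int\xi\,dW$, and $M^{\eta^j}\eta^j\to\xi$ in $L^2(P\otimes dt)$. By the Fatou lemma $\E\sup_{t\le u}M_t^{-1}<\infty$. Hence
\begin{equation}\label{kernels}
\eta^j\to\xi/M\quad\text{in measure on }\Omega\times[0,u].
\end{equation}
Taking $u=T$ we see that $\mathcal N$ is closed. The functional $F_{y,\varepsilon}$ is continuous on $\mathcal N$ by the moment bounds. It is strictly convex, because two distinct elements of $\mathcal N$ differ with positive probability at all times near $T$, and $m_t>0$. So it has a unique minimizer.

(a) Write $M,\eta$ for the minimizer and its kernel. Differentiating along the segment from $M$ to $M^{\bar\eta}\in\mathcal N$ we get $\E\int(M^{\bar\eta}-M)g\,d\mu\ge0$. By \eqref{change} this means that $\E^{\bar\eta}\int_0^TZ_t\cdot(\bar\eta_t-\eta_t)\,dt\ge0$. Given $w\in\Gamma_R$, take $\bar\eta=w$ on the set $\{Z\cdot(w-\eta)<0\}$ and $\bar\eta=\eta$ elsewhere. It follows that this set is null. It remains to let $w$ run over a countable dense subset of $\Gamma_R$.

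(b) We have $|F_{y,\varepsilon}-F_{y,0}|\le C_y\varepsilon$ on $\mathcal N$, so $F_{y,0}(M^{y,\varepsilon})\le F_{y,0}(M^{y,0})+2C_y\varepsilon$. Put $\phi_t(l)=l\,\tilde U(t,yH_t/l)$ and
\[
\Delta_t(l)=\tfrac12\phi_t(l)+\tfrac12\phi_t(M_t^{y,0})-\phi_t\big(\tfrac12(l+M_t^{y,0})\big),\qquad l>0.
\]
By strict convexity, $\Delta_t$ vanishes at $M_t^{y,0}$ and increases strictly as $l$ moves away from this point. Minimality of $M^{y,0}$ gives $\E\int\Delta_t(M_t^{y,\varepsilon})\,\mu(dt)\le C_y\varepsilon$. Along a summable sequence $\varepsilon_j$ we therefore have $M^{y,\varepsilon_j}\to M^{y,0}$, $P\otimes\mu$-a.e. By the moment bounds, $M_u^{y,\varepsilon_j}\to M_u^{y,0}$ in $L^2$ for $\mu$-a.e.\ $u$, and hence for $u$ arbitrarily close to $T$. Now use \eqref{kernels} and pass to a subsequence.

(c) Denote the expectation in (c) by $\chi(y)$. The map $(y,M)\mapsto F_{y,0}(M)$ is jointly convex, so $v(y)=F_{y,0}(M^{y,0})$ is finite and convex. The function $y'\mapsto F_{y',0}(M^{y,0})$ dominates $v$, touches it at $y$ and has derivative $-\chi(y)$ there. Thus $v$ is differentiable with $v'=-\chi$, and so $\chi$ is continuous. By the moment bounds, $yH/M^{y,0}$ tends in $P\otimes\mu$-measure to $0$ as $y\to0$ and to $\infty$ as $y\to\infty$. In the first case the Fatou lemma gives $\chi(y)\to\infty$. In the second case $\chi(y)\to0$, because the estimate $I\le1+(C/z)^{1/\alpha}$ bounds the integrands in $L^2$ for $y\ge1$. Hence $\chi$ takes the value $x$.
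\end{proof}

The next lemma recovers a martingale integrand from shifts, without any Malliavin differentiability. Given $t<T$, $e\in\R^n$ and a small $\delta>0$, we put
\begin{equation}\label{hat}
s=t+\delta,\qquad\theta=\theta_{t,s}^{e/\sqrt\delta},\qquad\hat\Psi=\Psi\circ\theta
\end{equation}
for any random variable or process $\Psi$. By the Cameron--Martin theorem the law of $\theta$ is equivalent to $P$, and its density has the second moment $\exp|e|^2$, whatever $\delta$ is. So composition with $\theta$ preserves null sets and finiteness of all moments. It also preserves adaptedness, and it changes neither $\mathcal F_t$-measurable variables nor the increments of $W$ after $s$. In particular, it commutes with $\E_s$ and with stochastic integration over $(s,T]$.

\begin{lem}\label{shift}
Let $\Psi=\Psi_0+\int\xi\,dW+A$, where $\E\int_0^T|\xi_v|^2dv<\infty$ and $A$ is adapted, right-continuous and of integrable total variation. Then for a.e.\ $t$ and every $e$,
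\[
\delta^{-1/2}(\hat\Psi_s-\Psi_s)\to\xi_t\cdot e\quad\text{in probability as }\delta\downarrow0 .
\]
\end{lem}

\begin{proof}
Let $\rho=\Psi_s-\Psi_t-\xi_t(W_s-W_t)$. Then
\[
\E|\rho|\le\Big(\int_t^s\E|\xi_v-\xi_t|^2dv\Big)^{1/2}+\E\int_{(t,s]}|dA| .
\]
For a.e.\ $t$ the first term is $o(\sqrt\delta)$, by the Lebesgue differentiation theorem for $L^2(P)$-valued functions. The second is $O(\delta)$ for a.e.\ $t$, being an increment of a finite monotone function. So $\rho/\sqrt\delta\to0$ in probability. The uniform bound on the density of $\theta$ shows that $\hat\rho/\sqrt\delta\to0$ in probability as well. Finally, $\hat\Psi_s-\Psi_s=\sqrt\delta\,\xi_t\cdot e+\hat\rho-\rho$.
\end{proof}

We come to the main estimate.

\begin{lem}\label{key}
For all $y>0$ and $\varepsilon>0$ we have $\eta_t^{y,\varepsilon}\in\Pi_\Gamma(K_t)$, $P\otimes dt$-a.e.
\end{lem}

\begin{proof}
We drop the indices $y,\varepsilon$ and take $(Y,Z)$ from Lemma \ref{dual}(a).

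\emph{Step 1: comparison.} Fix $t,e,\delta$ as in \eqref{hat}. On $[s,T]$ the shifted processes satisfy $d\hat M=\hat M\hat\eta\,dW$, equation \eqref{BSDE}, and $-\hat Z\in N_{\Gamma_R}(\hat\eta)$. Put
\[
\vartheta=\exp\Big(\delta^{-1/2}\int_t^sh_v(e)\,dv\Big),\qquad L=\hat M-\vartheta M,
\]
and $\tau=\inf\{u\ge s:L_u\le0\}\wedge T$. The process $L$ is a continuous martingale on $[s,T]$. By the It\^o formula, the finite variation part of $L(\hat Y-Y)$ has the differential
\[
-L_u(\hat g_u-g_u)\,\mu(du)-\big[\hat M_uZ_u\cdot(\hat\eta_u-\eta_u)+\vartheta M_u\hat Z_u\cdot(\eta_u-\hat\eta_u)\big]du .
\]
Both terms in the square bracket are nonnegative by Lemma \ref{dual}(a). The remaining part is a true martingale by the moment bounds.

In the rest of this step we work on the event $\{L_s>0\}\in\mathcal F_s$. There $L_\tau(\hat Y_\tau-Y_\tau)=0$, because $L_\tau=0$ or $\tau=T$. Hence
\begin{equation}\label{ito}
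L_s(\hat Y_s-Y_s)\ge\E_s\int_{(s,\tau]}L_u(\hat g_u-g_u)\,\mu(du).
\end{equation}
For $\mu$-a.e.\ $u\in(s,\tau]$ we have $L_u\ge0$ and, by \eqref{H}, $\hat z_u\le z_u\vartheta M_u/\hat M_u\le z_u$. Since $G$ is decreasing,
\[
\hat g_u-g_u\ge\varepsilon\log\frac{\hat M_u}{\vartheta M_u}\ge\varepsilon\frac{L_u}{\hat M_u}.
\]
Moreover, $L_{u\wedge\tau}=0$ for $\tau<u\le T$. By the conditional Cauchy--Schwarz inequality, the right side of \eqref{ito} is thus at least
\[
\varepsilon\int_{(s,T]}\E_s\frac{L_{u\wedge\tau}^2}{\hat M_u}\,\mu(du)\ge\varepsilon\int_{(s,T]}\frac{(\E_sL_{u\wedge\tau})^2}{\E_s\hat M_u}\,\mu(du)=\varepsilon m_s\frac{L_s^2}{\hat M_s}.
\]
We have proved that
\begin{equation}\label{comp}
\hat Y_s-Y_s\ge\varepsilon m_s\Big(1-\frac{\vartheta M_s}{\hat M_s}\Big)\quad\text{on }\{\hat M_s>\vartheta M_s\}.
\end{equation}

\emph{Step 2: the limit $\delta\downarrow0$.} Apply Lemma \ref{shift} to $Y$ and to $\log M$. For a.e.\ $t$ and all $e\in\mathbb Q^n$ we get, in probability,
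\[
\delta^{-1/2}(\hat Y_s-Y_s)\to Z_t\cdot e,\qquad\delta^{-1/2}\log\frac{\hat M_s}{\vartheta M_s}\to\eta_t\cdot e-h_t(e).
\]
Also $m_s\to m_t$. Passing to an a.s.\ convergent subsequence in \eqref{comp}, we obtain almost surely the implication
\begin{equation}\label{impl}
\eta_t\cdot e>h_t(e)\quad\Longrightarrow\quad Z_t\cdot e\ge\varepsilon m_t\big(\eta_t\cdot e-h_t(e)\big)>0 .
\end{equation}
By the Fubini theorem, outside one $P\otimes dt$-null set \eqref{impl} holds for all rational $e$. By continuity it then holds for all $e\in\R^n$.

\emph{Step 3: separation.} Fix $(\omega,t)$ for which \eqref{impl} holds for all $e$ and $-Z_t\in N:=N_{\Gamma_R}(\eta_t)$. Suppose that the compact convex set $K_t$ does not meet the closed convex set $\eta_t+N$. Then for some $e$ we have $h_t(e)<\inf_{\nu\in N}(\eta_t+\nu)\cdot e$. As $N$ is a cone, this gives $\nu\cdot e\ge0$ on $N$ and $h_t(e)<\eta_t\cdot e$. The first inequality yields $Z_t\cdot e\le0$, while the second one and \eqref{impl} yield $Z_t\cdot e>0$. This contradiction shows that $k-\eta_t\in N$ for some $k\in K_t$, that is, $\eta_t=\Pi_{\Gamma_R}(k)$. Finally, $\Pi_{\Gamma_R}(k)=\Pi_\Gamma(k)$, because $\Pi_\Gamma(k)\in\Gamma_R$.
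\end{proof}

These lemmas combine into our main result.

\begin{thm}\label{main}
Assume \textup{(U)} and \textup{(H)}, let $x>0$, and let $\Gamma\subset\R^n$ be nonempty, closed and convex.
\begin{enumerate}[\upshape(i)]
\item The game has exactly one saddle point $(c^*,\eta^*)$. The kernel $\eta^*$ is bounded, and $c_t^*=I(t,yH_t/M_t^{\eta^*})$ for some $y>0$.
\item Let $\pi^*$ be the portfolio which finances $c^*$. Then, $P\otimes dt$-a.e.,
\[
\eta_t^*\in\Pi_\Gamma(K_t),\qquad\pi_t^*\Sigma_t\in\lambda_t+K_t+\zeta_t,\qquad\text{where }-\zeta_t\in N_\Gamma(\eta_t^*).
\]
\item If $K_t\subset\Gamma$ for a.e.\ $t$, then the saddle point is the same as for $\Gamma=\R^n$, one can take $\zeta=0$, and the lifetime utility $\int U(t,c_t^*)\,\mu(dt)$ is a.s.\ constant.
\end{enumerate}
In the Hull--White model \eqref{HW}, statement \textup{(ii)} reads
\begin{equation}\label{HWsol}
\eta_t^*=\Pi_\Gamma(-\lambda_t-\beta_ta_t),\qquad\pi_t^*\Sigma_t=-\tilde\beta_ta_t+\zeta_t,
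\end{equation}
with $\beta_t,\tilde\beta_t\in[D(t,t^+),D(t,T)]$.
\end{thm}

\begin{proof}
Take $y$ from Lemma \ref{dual}(c), and put $\eta^*=\eta^{y,0}$ and $M=M^{y,0}$. The sets $\Pi_\Gamma(K_t)$ are compact, so Lemmas \ref{key} and \ref{dual}(b) give $\eta_t^*\in\Pi_\Gamma(K_t)$ a.e. In particular $|\eta_t^*|<R$, and therefore $N_{\Gamma_R}(\eta_t^*)=N_\Gamma(\eta_t^*)$. By Lemma \ref{dual}(a) with $\varepsilon=0$, the assumptions of Theorem \ref{ver} are satisfied. This proves (i) and the first inclusion in (ii).

We turn to the portfolio. Let $g,Y,Z$ be as in Theorem \ref{ver} and put
\[
V_t=H_tX_t^*=\E_t\int_{(t,T]}Hc^*\,d\mu .
\]
This process is positive for $t<T$. By \eqref{HX}, $dV=\xi\,dW-Hc^*\,d\mu$ with $\xi=V(\pi^*\Sigma-\lambda)$, and $\xi$ is square integrable by the moment bounds. We use the notation \eqref{hat} again. Write \eqref{H} for the opposite shift and compose it with $\theta$. This gives $H_u\le\bar\vartheta\hat H_u$ for $\mu$-a.e.\ $u>s$, where $\bar\vartheta=\exp(\delta^{-1/2}\int_t^sh_v(-e)\,dv)$. The pointwise inequality \eqref{conc} with $c=\hat c^*$ now yields
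\[
M_u(\hat g_u-g_u)\le y(\bar\vartheta\hat H_u\hat c_u^*-H_uc_u^*).
\]
We integrate over $(s,T]$ and apply $\E_s$. Formula \eqref{change} for the shifted processes, together with $-\hat Z\in N_\Gamma(\hat\eta^*)$, shows that $\E_s^{\eta^*}\int_{(s,T]}\hat g\,d\mu\ge\hat Y_s$. Hence
\[
M_s(\hat Y_s-Y_s)\le y(\bar\vartheta\hat V_s-V_s).
\]
Divide by $\sqrt\delta$ and apply Lemma \ref{shift} to $Y$ and $V$. Almost everywhere we obtain
\[
M_tZ_t\cdot e\le y\big(\xi_t\cdot e+V_th_t(-e)\big)
\]
for all rational $e$, and so for all $e$. Put $\zeta_t=M_tZ_t/(yV_t)$, so that $-\zeta_t\in N_\Gamma(\eta_t^*)$. Replacing $e$ by $-e$, we get $(\xi_t/V_t-\zeta_t)\cdot e\le h_t(e)$ for all $e$. Thus $\pi_t^*\Sigma_t-\lambda_t-\zeta_t\in K_t$, which completes (ii).

For (iii), apply what has been proved with $\R^n$ in place of $\Gamma$. The normal cones of $\R^n$ are trivial, so $Z=0$ and $\zeta=0$, and \eqref{BSDE} gives $\int g\,d\mu=Y_0$. Moreover, $\eta_t^*\in K_t\subset\Gamma$ a.e. The same pair therefore satisfies the assumptions of Theorem \ref{ver} for $\Gamma$. Formula \eqref{HWsol} follows from \eqref{K}.
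\end{proof}

{\bf Concluding remarks}

Consider the Hull--White model with $\Gamma=\R^n$, or with any $\Gamma$ containing the segments \eqref{K}. The zero-coupon bond maturing at $T$ is replicable and has volatility $-D(t,T)a_t$. So \eqref{HWsol} with $\zeta=0$ says that the investor keeps the fraction $\tilde\beta_t/D(t,T)\in[0,1]$ of his wealth in this bond and the rest in the bank. This holds for every utility satisfying (U) and every clock. For comparison, Munk and S\o rensen \cite{MS} identify a bond portfolio as the hedging part of the demand of a consumer without ambiguity. Here no other part is present.

For $\mu=\delta_{\{T\}}$ we have $t^+=T$, so the segment is a point and
\[
\eta_t^*=-\lambda_t-D(t,T)a_t,\qquad\pi_t^*=-D(t,T)a_t\Sigma_t^{-1}.
\]
The function $f$ of \cite{Z} equals $\gamma D(\cdot,T)$, so this is the saddle point of \cite[Proposition 3.2]{Z}. It consists of the $T$-forward measure and the $T$-bond, it is unique, and it is the same for all utilities.

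A second consumption date already destroys this independence. Let $\mu=\delta_{\{t_1\}}+\delta_{\{T\}}$ with $0<t_1<T$, and let $U=c^\gamma/\gamma$ with $\gamma<1$, $\gamma\ne0$. Suppose that $a$ does not vanish identically on $[0,t_1]$. The bond price $p=\E_{t_1}H_T/H_{t_1}$ is then a nondegenerate lognormal variable. By (iii), the sum $(c^*_{t_1})^\gamma+(c_T^*)^\gamma$ is constant, so $c_T^*$ is $\mathcal F_{t_1}$-measurable. By (i), $M_u^{\eta^*}=yH_u(c_u^*)^{1-\gamma}$ for $u=t_1,T$. The martingale property gives $(c_{t_1}^*)^{1-\gamma}=p\,(c_T^*)^{1-\gamma}$. With $q=\gamma/(1-\gamma)$ we conclude that
\[
c_T^*=\text{const}\cdot(1+p^q)^{-1/\gamma},\qquad\frac{dQ^{\eta^*}}{dP}=\text{const}\cdot H_T\,(1+p^q)^{-1/q}.
\]
The elasticity of the last factor with respect to $p$ is $-p^q/(1+p^q)$, so different $\gamma$ give different worst case measures. Notice also that the optimal consumption is random although its total utility is not. The investor could secure a deterministic plan by buying two bonds, but by \eqref{conc} every such plan is strictly worse.

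\section{The Hull--White model with restricted uncertainty}

In this section the market is given by \eqref{HW}, and $\Gamma$ is any nonempty closed convex set. Since $\Sigma$ is invertible, $Q^\eta$ is the martingale measure for $S/B$ exactly when $\eta=-\lambda$ a.e. Although the worst case measure may depend on the investor, the question whether it is the martingale measure does not.

\begin{prop}\label{mart}
The measure $Q^{\eta^*}$ is the martingale measure if and only if for every $t\in[0,T]$,
\begin{equation}\label{crit}
-\lambda_t\in\Gamma\qquad\text{and}\qquad a_t\cdot(w+\lambda_t)\ge0\quad\text{for all }w\in\Gamma .
\end{equation}
In particular, for $\Gamma=\R^n$ this happens if and only if $a\equiv0$.
\end{prop}

\begin{proof}
Condition \eqref{crit} says that $-a_t\in N_\Gamma(-\lambda_t)$. Then $\Pi_\Gamma(-\lambda_t-\beta a_t)=-\lambda_t$ for all $\beta\ge0$, and \eqref{HWsol} gives $\eta^*=-\lambda$.

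Conversely, let $\eta^*=-\lambda$ a.e. By continuity, $-\lambda_t\in\Gamma$ for all $t$. We have $H/M^{\eta^*}=1/B$, so $U(u,c_u^*)=G(u,y/B_u)$ is a strictly increasing function of $B_u$. Suppose that \eqref{crit} fails. Then for some $w\in\Gamma$ we have $a_v\cdot(w+\lambda_v)<0$ on a nonempty open interval $O\subset(0,T)$. Let $\eta=w$ on $O$ and $\eta=-\lambda$ elsewhere. By \eqref{gauss}, the law of $\log B_u$ under $Q^\eta$ is its law under $Q^{\eta^*}$ translated by
\[
\int_{O\cap[0,u]}D(v,u)\,a_v\cdot(w+\lambda_v)\,dv .
\]
This number is nonpositive for all $u$. It is negative for $u>\inf O$, and this set has positive $\mu$-measure. Hence $\mathcal J(c^*,\eta)<\mathcal J(c^*,\eta^*)$, a contradiction.
\end{proof}

We end with two cases in which $\beta$ is explicit. For $\mu=\delta_{\{T\}}$, formula \eqref{HWsol} gives
\[
\eta_t^*=\Pi_\Gamma(-\lambda_t-D(t,T)a_t)
\]
for every utility. This is the counterpart, with the $T$-bond as num\'eraire, of the least favourable measure in \cite{S}. For power utility, maximizing the Hamiltonian of \cite[Section 4]{Z} over $\pi$ leaves $\frac{\gamma}{2(1-\gamma)}|\lambda_t+\eta+f(t)a_t|^2+f(t)\,a_t\cdot\eta$ to be minimized over $\Gamma$. Completing the square gives the same projection. (Expression (4.2) in the arXiv version of \cite{Z} omits one cross term of this maximum.)

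Finally, let $\mu$ be arbitrary and let $U(t,c)=\varrho(t)\log c$, where $\varrho$ is positive, bounded and Borel. Define $\eta^*$ by \eqref{HWsol} with
\[
\beta_t=\frac{\int_{(t,T]}D(t,u)\varrho(u)\,\mu(du)}{\int_{(t,T]}\varrho\,d\mu},
\]
and put $y=x^{-1}\int\varrho\,d\mu$. The plan $c_u^*=\varrho(u)M_u^{\eta^*}/(yH_u)$ costs exactly $x$. The kernel $\eta^*$ is deterministic, so \eqref{gauss} and the stochastic Fubini theorem give
\[
Z_t=(\eta_t^*+\lambda_t+\beta_ta_t)\int_{(t,T]}\varrho\,d\mu .
\]
Thus $-Z_t\in N_\Gamma(\eta_t^*)$, and by Theorem \ref{ver} this pair is the saddle point. For a given $t$, concentrating $\varrho$ near $t^+$ or near $T$ brings $\beta_t$ arbitrarily close to $D(t,t^+)$ or to $D(t,T)$. Consequently, no shorter closed interval for $\beta_t$ in Theorem \ref{main} can serve all utilities and all sets $\Gamma$ at times when $a_t\ne0$.

\end{document}
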